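# Support Preservation under Disassociation: Worst-Case Bounds and the Role of Cluster Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disassociation achieves $k^m$-anonymity for set-valued data by clustering the records and splitting each cluster into chunks. It is meant to hide rare term combinations. We ask how much support it must also take from frequent ones, when both partitionings are chosen in the best possible way. Consider $n$ records of at most $L$ terms each, over an arbitrary domain, with $2\le m\le L$ and clusters of at least $k$ records. For every size limit $c$ with $8km\le c\le n$, we give an algorithm, linear in $n$ for fixed $m$ and $L$, under which no itemset loses more than $O(Ln(k/c)^{1/m}(c/n)^{1/L})$ of its support. We then prove lower bounds for analysts who count subrecords or use reconstructed datasets. These bounds allow shared chunks, provided that joint clusters also respect the size limit. For fixed $m$, fixed $L\ge 8m^2$, large $n/k$ and unrestricted clusters, the optimal worst-case loss is $\Theta(k^{1/m}n^{1-1/m})$. For fixed $m$ and $L\ge128m^2$, our trade-off between cluster size and loss is optimal up to a factor $O(L)$ and the constant in the exponent $1/L$. In contrast, the original disassociation algorithm can lose $\Omega(n)$ on records of three terms.

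## 1. INTRODUCTION

Terrovitis, Liagouris, Mamoulis and Skiadopoulos [16] introduced *disassociation* as a way to publish query logs and transactions without altering their terms. Records are grouped into clusters. The terms of each cluster are distributed over chunks so that no chunk exposes a combination of up to $m$ terms that occurs fewer than $k$ times. An analyst estimates the support of an itemset from the chunks, or from a dataset obtained by recombining them at random.

Hiding one rare combination can damage a frequent one. Suppose that, in a log of $4t$ users with $t\ge 2k$, there are $t$ users who searched for {flights, hotel} and $t$ who searched for {flights, visa}. One user searched for {hotel, visa}, and the rest only for weather. If the log forms a single cluster, hotel and visa must be separated, so one of them is also separated from flights. A random reconstruction then shows that pair about $t/2$ times instead of $t$. Here the damage is avoidable: moving the odd record and $k-1$ others to a cluster of their own changes no support by more than $k$.

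Can it always be avoided? The privacy guarantee only asks for uncertainty about counts smaller than $k$, and the publisher may form the clusters in any way. Several methods exploit this freedom to improve utility [3, 5, 11], and they are assessed experimentally. To our knowledge, no nontrivial worst-case bound on the support lost by disassociation has been given, in either direction.

We show that the damage cannot always be avoided, and we determine its size. Our contributions are the following.

*(a)* We give an algorithm that preserves the supports of all itemsets, of all lengths, up to an additive error that does not depend on the domain. Without a limit on cluster size, the error is $O(Lk^{1/m}n^{1-1/m})$. For $m=2$ this is $O(L\sqrt{kn})$.

*(b)* We prove that the rate $k^{1/m}n^{1-1/m}$ is optimal for $L\ge8m^2$ and large $n/k$. The lower bound holds for pairs of terms, against every choice of simple clusters of at least $k$ records, joint clusters and chunks.

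*(c)* We quantify the cost of small clusters. If simple and joint clusters have at most $c$ records, and $m$ is fixed with $L\ge128m^2$, the optimal loss is $n(k/c)^{1/m}(c/n)^{\Theta(1/L)}$ up to a factor $O(L)$. In particular, clusters of constant size can lose a constant fraction of $n$ on records of logarithmic length.

*(d)* We show that the algorithm of [16] does not attain these rates. It can lose $\Omega(n)$ on records of three terms.

The lower bounds concern the uses of a release that [16] proposes, namely counting in chunks and working with reconstructions. They do not cover an analyst who draws further conclusions from the code of a particular algorithm.

## 2. PROBLEM DEFINITION

**Data.** A dataset $D$ is a bag of $n$ nonempty records, each a set of at most $L$ terms. An *itemset* $S$ is a nonempty set of terms. Its support $s(S)$ is the number of records that contain it, and $s_P(S)$ is its support in a sub-bag $P$. Throughout, $k\ge2$ and $2\le m\le L$. A bag of sets is *$k^m$-anonymous* if every itemset of at most $m$ terms is contained in none of its members or in at least $k$.

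**Disassociation.** Following [16], the records are partitioned into *simple clusters*, which may be merged recursively into *joint clusters*. A cluster that lies in no other is *top-level*. The terms occurring in a simple cluster $P$ are partitioned into *parts*. A part is one of the following:

- the domain of a *record chunk* of $P$;
- the set of terms that $P$ contributes to one *shared chunk* of a joint cluster containing $P$;
- a single term of the *term chunk* of $P$.

A record chunk or shared chunk is the bag of nonempty projections, called *subrecords*, of the records on the corresponding parts. It must be $k^m$-anonymous. The release $D^A$ consists of these chunks, the term chunks (as sets, without counts), the hierarchy and the cluster sizes.

We require every simple cluster to have at least $k$ records. The privacy proof of [16] relies on this when it builds $k$ candidate records inside one cluster.

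**Anonymity guarantee.** A *reconstruction* assigns the subrecords of each chunk to distinct records of its cluster. It also adds each term of a term chunk to at least one record of its cluster. No record may be empty or receive a term twice.

Let a simple cluster $P$ have $k^m$-anonymous record chunks $C_1,\dots,C_v$, and suppose that

$$\text{its term chunk is nonempty,}\quad\text{or}\quad \sum_i|C_i|\ \ge\ |P|+k(\min(m,v)-1).\tag{1}$$

Lemma 2 of [16] states that every itemset of at most $m$ terms then has support at least $k$ in some reconstruction of $P$, or support zero in all of them. Our algorithm creates no joint clusters and enforces (1), so it offers the same guarantee as [16]. Our lower bounds use neither (1) nor the extra condition that [16] places on shared chunks.

**Information loss.** We consider two estimates of $s(S)$.

The *visible support* $\mathrm{vis}(S)$ is the number of published subrecords that contain $S$. This is the count behind the metrics $tKd$-$a$ and $re$-$a$ of [16].

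A *shuffle* permutes, for every simple cluster and each of its parts, the projections of the records on that part, including the empty ones. The permutations are uniform and independent. The *shuffled support* $\mathrm{sh}(S)$ is the expected support of $S$ after a shuffle. Without shared chunks, this is the random recombination made by an analyst who has also been told the multiplicities of the terms in the term chunks.

A shuffle keeps subrecords intact, so $\mathrm{vis}(S)\le\mathrm{sh}(S)$.

DEFINITION 1. *The visible loss of $D^A$ is $\max_S\,(s(S)-\mathrm{vis}(S))$. Its shuffled loss is $\max_S\,(s(S)-\mathrm{sh}(S))$.*

The shuffled loss never exceeds the visible loss. We prove the upper bound for the visible loss and the main lower bounds for the shuffled loss, so these results apply to both.

## 3. THE COST OF DISASSOCIATION

For a size limit $c$, let

$$\Phi=n\left(\frac kc\right)^{1/m}\left(\frac cn\right)^{1/L}.$$

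THEOREM 1. *Let $8km\le c\le n$. Every dataset has a disassociation into simple clusters of between $k$ and $c$ records, all satisfying (1), whose visible loss is at most $110L\Phi$. If a reconstruction adds each term of a term chunk to at most $\kappa\ge1$ records of its cluster, then its support for every itemset $S$ lies between $s(S)-110L\Phi$ and $s(S)+110\kappa L\Phi$. For fixed $m$, the disassociation can be computed in expected time $O(nL^m)$.*

For $c=n$ we have $\Phi=k^{1/m}n^{1-1/m}$, and this rate cannot be improved.

THEOREM 2. *Let $L\ge8m^2$ and $n\ge k(2m)^{4m}$. There is a dataset such that every disassociation of it has a pair of terms $S$ with*

$$s(S)-\mathrm{sh}(S)\ \ge\ \frac{k^{1/m}n^{1-1/m}}{128m^2}.$$

The dependence on $c$ is also necessary.

THEOREM 3. *Let $L\ge128m^2$ and $8km\le c\le n$. There is a dataset such that every disassociation of it whose top-level clusters have at most $c$ records has a pair of terms $S$ with*

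$$s(S)-\mathrm{sh}(S)\ \ge\ \frac{n}{2^{31}m^3}\left(\frac kc\right)^{1/m}\left(\frac cn\right)^{160m/L}.$$

If in addition $L\ge m\log_2(n/c)$, the last factor is at least an absolute constant. The relative loss is then $\Omega(m^{-3}(k/c)^{1/m})$, however large $n$ is. We have not tried to optimize the constants.

For the visible loss, short records suffice, and the second exponent of $\Phi$ is almost matched as well.

THEOREM 4. *Let $k\ge4$, $L\ge2m+1$ and $k\le c\le n$, and put $L'=(1-2/k)(L-m)$. There is a dataset such that every disassociation of it whose top-level clusters have at most $c$ records has visible loss at least*

$$\frac{n}{28L}\;c^{-1/m}\left(\frac cn\right)^{1/L'}.$$

Note that $L'/L$ tends to 1 as $k$ and $L/m$ grow.

**Other readings of the release.** In the datasets of Theorems 2 and 3, one term belongs to every record. Hence no shuffle has an empty record, and every shuffle is a reconstruction with the same published form. Some shuffle gives $S$ support at most $\mathrm{sh}(S)$, while $D$ itself is also a reconstruction. Therefore *(a)* the best lower bound on $s(S)$ that is valid for all reconstructions falls short by the stated amount, and *(b)* any estimate of $s(S)$ is off by at least half that amount for some dataset consistent with the release.

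## 4. THE ANONYMIZATION ALGORITHM

The algorithm generalizes the repair used in the Introduction. When frequent terms form a rare combination, it keeps the terms together and evicts the offending records. The evicted records are processed in the next round, with frequencies recomputed among them alone. This recomputation makes the errors of successive rounds decrease geometrically.

**Horizontal partitioning.** Each round declares the most frequent terms *heavy* and all others *light*. It then cuts the records into pieces, each of which contains few heavy terms.

**Algorithm:** ROUNDS
**Input:** Dataset $D$, integers $k,m,L,c$
**Output:** A disassociation of $D$

1. Set aside any $k$ records, and let $R$ be the rest.
2. **while** $N:=|R|\ge8km$ **do** Lines 3–7.
3. Let $b=\min(c,N)$, $\alpha=(b/8k)^{1/m}$ and $\beta=(N/b)^{1/L}$.
4. **if** $\beta<e$, declare the $\lfloor\alpha\rfloor$ most frequent terms of $R$ heavy, and let $R$ be a single class.
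5. **else** let $G=L\lfloor\beta/e\rfloor$ and $z=\max(1,\lfloor\alpha/L\rfloor)$. Declare the $Gz$ most frequent terms of $R$ heavy, and divide them into at most $G$ groups of at most $z$ terms. Put two records in the same class if they meet the same groups.
6. Cut each class into as few pieces of at most $b$ records as possible, and run SETTLE on every piece.
7. Replace $R$ by the evicted records.
8. Divide $R$ and the records of Line 1 into clusters of between $k$ and $2k-1$ records, and put all their terms in term chunks.

If $R$ has fewer terms than Line 4 or 5 requests, all its terms are heavy.

**Vertical partitioning.** To *peel* a piece $B$, we repeat the following step as long as possible: choose an itemset of at most $m$ heavy terms whose support in $B$ is between 1 and $k-1$, and evict all records that contain it.

**Algorithm:** SETTLE
**Input:** A piece $B$ and the set of heavy terms
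**Output:** At most one cluster, and the evicted records

1. Peel $B$.
2. Form one record chunk for the heavy terms, and one for each light term of support at least $k$ in $B$. Put the other terms in the term chunk.
3. **if** (1) fails, evict all records with two or more subrecords and peel again. Then form a single record chunk for the heavy terms and the light terms that still have support at least $k$. Put the other terms in the term chunk.
4. **if** $|B|<k$, evict all of $B$; **else** publish $B$.

**Complexity.** A record contains at most $L^m$ itemsets of at most $m$ terms. Peeling keeps a counter and a list of records for each such itemset in a hash table, and it evicts each record at most once. For fixed $m$, a round thus takes expected time $O(NL^m)$. By Lemma 2 below, $N$ at least halves in each round, so the total is $O(nL^m)$.

## 5. PROPERTIES OF THE ALGORITHM

**One piece.** We first check that SETTLE produces valid clusters and evicts few records.

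LEMMA 1. *A cluster published by SETTLE has at least $k$ records, has $k^m$-anonymous record chunks, satisfies (1), and keeps all its heavy terms in one record chunk. If at most $d$ heavy terms occur in $B$, then at most $(k-1)d^m+km$ records are evicted. If all records of $B$ have the same heavy terms, then at most $k-1+km$ are evicted.*

PROOF. After peeling, the projection of $B$ on the heavy terms is $k^m$-anonymous. So all record chunks of Line 2 are $k^m$-anonymous.

Suppose that (1) fails. Then the term chunk is empty, so every record has at least one subrecord. The number of records with two or more is at most $\sum_i|C_i|-|B|<k(m-1)$. After they are evicted, each record consists either of heavy terms only or of a single light term. The single chunk of Line 3 is therefore $k^m$-anonymous. If the new term chunk is empty, this chunk has $|B|$ subrecords and $v=1$. Thus (1) holds in either case.

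A peeling step evicts at most $k-1$ records and reduces the support of its itemset to zero. Hence each itemset is used at most once over both peelings. There are at most $d^m$ itemsets of at most $m$ heavy terms. If all records have the same heavy terms, a peeling step can occur only when fewer than $k$ records remain, and it evicts all of them. Apart from peeling, Lines 3 and 4 evict fewer than $k(m-1)+k=km$ records. □

**One round.** Define

$$\varphi(N)=\frac{N}{\alpha\beta}=(8k)^{1/m}\,N^{1-1/L}\min(c,N)^{1/L-1/m}.$$

LEMMA 2. *A round that starts with $N$ records evicts at most $N/2$ of them. Every light term has support at most $4eL\varphi(N)$ among these $N$ records.*

PROOF. Since $b\ge8km$, we have $\alpha\ge1$. In Line 4 there is one class. In Line 5 we have $G\ge L$, and a record meets at most $L$ groups, so the number of classes is at most

$$\sum_{j\le L}\binom Gj\le\left(\frac{eG}{L}\right)^L\le\beta^L=\frac Nb.$$

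In both cases there are at most $N/b$ classes, and hence at most $2N/b$ pieces.

In Line 4, a piece contains at most $\alpha$ heavy terms. In Line 5 with $\alpha\ge L$, it contains at most $Lz\le\alpha$. In Line 5 with $\alpha<L$, the groups are singletons, so all records of a piece have the same heavy terms. By Lemma 1, each piece evicts at most $(k-1)\alpha^m+km\le b/8+b/8$ records. The total is at most $(2N/b)(b/4)=N/2$.

Let $h$ be the requested number of heavy terms. The supports of all terms sum to at most $LN$, so a light term has support at most $LN/(h+1)$. In Line 4, $h+1>\alpha>\alpha\beta/e$. In Line 5, $G\ge L\beta/(2e)$ and $z\ge\alpha/(2L)$, so $h\ge\alpha\beta/(4e)$. □

**All rounds.** It remains to add up the errors.

PROOF OF THEOREM 1. The clusters of Line 6 are valid by Lemma 1. Those of Line 8 have nonempty term chunks and between $k$ and $c$ records.

Fix an itemset $S$. Let round $i=0,1,\dots$ start with $N_i$ records, and put $\Delta_i=4eL\varphi(N_i)$. Consider the clusters published in this round.

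If all terms of $S$ are heavy, these clusters preserve the support of $S$ exactly, both visibly and in every reconstruction.

Otherwise, $S$ contains a light term $a$. By Lemma 2, at most $\Delta_i$ original records of these clusters contain $a$. A reconstruction preserves the count of $a$ in a cluster where $a$ lies in a record chunk. It uses $a$ at most $\kappa$ times in a cluster where $a$ lies in the term chunk, and there the true count is at least one. So the round loses at most $\Delta_i$ occurrences of $S$ and creates at most $\kappa\Delta_i$.

Since $m,L\ge2$, the function $\varphi(N)/\sqrt N$ is nondecreasing. Also $N_i\le n/2^i$ and $\varphi(n)=8^{1/m}\Phi$. Therefore

$$\sum_i\Delta_i\le\frac{4e\sqrt8}{1-2^{-1/2}}\,L\Phi\le106L\Phi.$$

Line 8 involves fewer than $9km$ records. Since $\Phi\ge k(c/k)^{1-1/m}\ge4k$ and $m\le L$, this is at most $3L\Phi$. Adding the two contributions proves the theorem. □

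## 6. UNAVOIDABLE INFORMATION LOSS

Cutting a frequent pair need not harm its shuffled support. If one of its terms occurs in every record of the cluster, every shuffle restores the pair, and the publisher can choose clusters with this in mind. A lower bound must therefore force cuts at terms that most of the cluster does not share. We do this with chains of overlapping terms, whose values come from an error-correcting code.

**Word datasets.** Consider words of length $2mg$ over an alphabet of size $q$, divided into $g$ *blocks* of $2m$ consecutive positions. The record of a word $x$ contains:

- a term $\star$, common to all records;
- a *letter* $(i,x_i)$ for every position $i$;
- a *bigram* $(i,x_i,x_{i+1})$ for every two consecutive positions of the same block.

It has $g(4m-1)+1\le4mg$ terms. A *link* is a pair formed by a bigram and one of its two letters. There are at most $g(4m-2)q^2$ links. Within a record, the terms of one block form a path whose edges are links.

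Let $\mu=\lfloor k/2\rfloor$ and $M=\lceil n/\mu\rceil$, so that $2n/k\le M\le4n/k$. A *word dataset* consists of $n$ records obtained from $M$ distinct words, each used at most $\mu$ times.

Two records *touch* in a block if their words agree in at least one position of it. Given a disassociation, a block is *private* for a record $r$ if fewer than $k$ records of the top-level cluster of $r$ agree with $r$ on the whole block.

LEMMA 3. *For any disassociation of a word dataset,*

$$\sum_{\text{links }S}\big(s(S)-\mathrm{sh}(S)\big)\ \ge\ \sum_{r\in D}\ \mathbb E_{r'}\big[\text{number of blocks private for } r \text{ in which } r \text{ and } r' \text{ do not touch}\big],$$

*where $r'$ is uniform in the simple cluster of $r$.*

PROOF. Let $P$ be a simple cluster, and let $\{a,b\}$ be a link whose bigram $b$ occurs in $P$. Every record that contains $b$ contains the letter $a$, so the link has support $s_P(b)$ in $P$.

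If $a$ and $b$ lie in the same part, a shuffle preserves this support. Otherwise we call the link *cut* in $P$. Its expected support is then $s_P(a)s_P(b)/|P|$, a deficit of

$$s_P(b)\Big(1-\frac{s_P(a)}{|P|}\Big)=\sum_{r\in P,\ b\in r}\Pr_{r'}[a\notin r'].$$

A link whose bigram does not occur in $P$ contributes nothing. So the left side of the lemma equals the sum of $\Pr_{r'}[a\notin r']$ over all records $r$ and all cut links $\{a,b\}\subseteq r$.

Now take a block that is private for $r$. We claim that one of its links in $r$ is cut. If not, the whole path lies in one part. This part has more than one term, so it belongs to a record chunk or a shared chunk. The subrecord of $r$ in this chunk contains the $m$ bigrams at positions $(1,2),(3,4),\dots,(2m-1,2m)$ of the block. By $k^m$-anonymity, at least $k$ records of the top-level cluster contain these bigrams. They all agree with $r$ on the block, a contradiction.

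For the letter $a$ of this cut link, $a\notin r'$ whenever $r'$ does not touch $r$ in the block. Different blocks supply different links, and the lemma follows. □

A simple cluster has at least $k$ records, and a word is used at most $k/2$ times. Hence, for every $r$,

$$\Pr_{r'}[\,r' \text{ and } r \text{ come from different words}\,]\ge\tfrac12.\tag{2}$$

**Unrestricted clusters.** Here a Reed–Solomon code [14] suffices.

PROOF OF THEOREM 2. Take $g=2m$, so that words have length $4m^2$ and records have at most $8m^2$ terms. By Bertrand's postulate, there is a prime $q$ with $M^{1/(2m)}\le q\le2M^{1/(2m)}$. The assumption on $n$ gives $q\ge4m^2$. As words, take the evaluations of $M$ distinct polynomials of degree less than $2m$ over $\mathbb F_q$ at $4m^2$ fixed distinct points.

Two distinct words agree in at most $2m-1$ positions. This has two consequences. First, one block determines the word, so every block is private for every record. Second, any two distinct words fail to touch in at least one of the $2m$ blocks.

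By Lemma 3 and (2), the deficits of the links sum to at least $n/2$. There are at most $8m^2q^2$ links, and $q^2\le4(4n/k)^{1/m}\le8(n/k)^{1/m}$. So some link has deficit at least $n/\big(128m^2(n/k)^{1/m}\big)$. □

**Bounded clusters.** When clusters are small, we can use a smaller alphabet and thus make the links more frequent. A block no longer determines a word in the whole dataset, but most blocks remain private within any small cluster.

View each block as one symbol from a set of size $Q$. A *cell* is a pair (block, symbol). For a set $X$ of words, let $\Gamma(X)$ be the set of cells that they occupy. The next lemma is the standard existence argument for lossless expanders (see [7]). Its words are indexed, so coinciding words count separately.

LEMMA 4. *Let $\eta\ge1$, $1\le K\le M$ and $Q\ge K(2^{g+2}eM/K)^{1/\eta}$. Choose $M$ words of $g$ symbols uniformly and independently. With probability at least $2/3$, every nonempty set $X$ of at most $K$ words satisfies $|\Gamma(X)|>(g-\eta)|X|$.*

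PROOF. Fix a set of $u\le K$ words and reveal their $gu$ symbols one at a time. Each lands in an occupied cell with conditional probability at most $u/Q\le1$. A violation requires at least $\eta u$ such events, and so has probability at most $2^{gu}(u/Q)^{\eta u}$. Over all sets of size $u$, the failure probability is at most

$$\Big[\frac{eM}{u}\,2^g\Big(\frac uQ\Big)^{\eta}\Big]^u.$$

The bracket is nondecreasing in $u$ because $\eta\ge1$, and it is at most $1/4$ at $u=K$. Finally, $\sum_{u\ge1}4^{-u}=1/3$. □

In a top-level cluster of $W$ records, call a cell *crowded* if at least $k$ of these records occupy it. At most $gW/k$ cells are crowded. A block is private for a record exactly when its cell is not crowded.

PROOF OF THEOREM 3. Set

$$g=\Big\lfloor\frac L{4m}\Big\rfloor,\qquad A=\Big(\frac ck\Big)^{1/m}\Big(\frac nc\Big)^{32/g},\qquad q=\big\lceil2^{10}m\sqrt A\,\big\rceil,\qquad K=\Big\lfloor\frac{2c}k\Big\rfloor.$$

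Then $g\ge32m$, $g\ge L/(5m)$ and $8c/(5k)\le K\le M$. Choose $M$ words uniformly and independently. We show that, with positive probability, both of the following hold.

*(a) Every nonempty set $X$ of at most $K$ words has $|\Gamma(X)|>7g|X|/8$.* Apply Lemma 4 with $\eta=g/8$ and $Q=q^{2m}$. Since $M/K\le4n/c$ and $g\ge64$,

$$K\Big(\frac{2^{g+2}eM}K\Big)^{8/g}\le2^{10}\,\frac ck\Big(\frac nc\Big)^{8/g}\le2^{20m}A^m\le Q.$$

So (a) fails with probability at most $1/3$.

*(b) Any two of the words touch in fewer than $g/8$ blocks.* Two words touch in each block independently, with probability at most $2m/q$. A given pair therefore fails with probability at most $2^g(2m/q)^{g/8}=(2^9m/q)^{g/8}$. From $M\le4n/k$ and $16/g\le1/(2m)$ we get $M^{16/g}\le2\sqrt A$. Hence $q\ge2^9mM^{16/g}$, and the failure probability of a pair is at most $M^{-2}$. So (b) fails with probability less than $1/2$.

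Fix words that satisfy (a) and (b). They are distinct by (b). Form their word dataset, and consider any disassociation whose top-level clusters have at most $c$ records.

Take a top-level cluster with $W$ records. Let $X$ be the set of words that have at most $g/4$ cells that are not crowded in it. For every nonempty $Y\subseteq X$ with $|Y|\le K$,

$$\frac{7g}8|Y|<|\Gamma(Y)|\le\frac{gW}k+\frac g4|Y|,\qquad\text{so}\qquad|Y|<\frac{8W}{5k}\le K.$$

Thus $X$ has no subset of size $K$, and taking $Y=X$ gives $|X|<8W/(5k)$. At most $\mu|X|\le4W/5$ records of the cluster come from words in $X$.

Summing over the top-level clusters, at least $n/5$ records have more than $g/4$ private blocks. Let $r$ be such a record. By (b), a record from any other word fails to touch $r$ in at least $g/8$ of these blocks. Lemma 3 and (2) now give a total deficit of at least

$$\frac n5\cdot\frac12\cdot\frac g8=\frac{ng}{80}.$$

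There are at most $4mgq^2\le2^{24}m^3gA$ links, so one of them has deficit at least $n/(2^{31}m^3A)$. The theorem follows from $32/g\le160m/L$. □

**Visible support.** For the visible loss every cut counts, so bigrams are unnecessary and one private block per record is enough.

PROOF OF THEOREM 4. Let $g=\lfloor(L-1)/m\rfloor\ge2$ and $\eta=g(1-2/k)$. Then $\eta\ge g/2\ge1$ and $m\eta\ge L'$. Use blocks of $m$ letters over an alphabet of size

$$p=\big\lceil(44c)^{1/m}(n/c)^{1/(m\eta)}\big\rceil\le14\,c^{1/m}(n/c)^{1/L'}.$$

Since $(2^{g+2}e)^{1/\eta}\le16e<44$, Lemma 4 applies with $M=n$, $K=c$ and $Q=p^m$. Fix $n$ words with the resulting property. Each gives one record, made of $\star$ and its $gm$ letters.

In a top-level cluster of $W\le c$ records, let $X$ be the set of records with no private block. All their cells are crowded. If $X$ is nonempty, then $(2g/k)|X|<|\Gamma(X)|\le gW/k$, so $|X|<W/2$. Hence at least $n/2$ records have a private block.

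The $m$ letters of a private block cannot lie in one subrecord. So each of these records has a letter $a$ that does not share a subrecord with $\star$, and it adds one to $s(\{\star,a\})-\mathrm{vis}(\{\star,a\})$. There are at most $Lp$ letters. For one of them, this difference is at least $n/(2Lp)$. □

## 7. COMPARISON WITH THE ORIGINAL ALGORITHM

The algorithm of [16] has three stages. HORPART repeatedly splits the records on the most frequent term that has not already been fixed as present, until each cluster is smaller than *maxClusterSize*. VERPART sends terms of support below $k$ to the term chunk and builds the record chunks greedily, in decreasing order of support. REFINE forms shared chunks from terms in term chunks.

We show that this procedure can miss the gain from large clusters entirely.

PROPOSITION 1. *Let $L\ge3$, $p\ge2$ and $u\ge k$ be integers, and put $\sigma=p(2u+1)$ and $n=\sigma p^{L-2}$. There is a dataset on which the algorithm of [16], for any maxClusterSize in $(\sigma,2\sigma]$, has shuffled loss at least*

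$$\frac n{13p}=\frac n{13}\left(\frac\sigma n\right)^{1/(L-2)}.$$

PROOF. The *base* dataset has, for each $i\le p$, $u$ records $\{a_i,b_i\}$, $u$ records $\{a_i,b_i'\}$ and one record $\{b_i,b_i'\}$. It has $\sigma$ records, and every term has relative frequency below $1/p$. For each $y\in\{1,\dots,p\}^{L-2}$, take a copy of the base and add the *tags* $(j,y_j)$, $1\le j\le L-2$, to all its records.

We claim that every nonempty set reached by HORPART is a union of copies indexed by a product $Y_1\times\dots\times Y_{L-2}$. A single copy is below the size limit and is not split. A union of two or more copies is split, and it has some $|Y_j|\ge2$. The corresponding tags are still eligible and have relative frequency at least $1/p$. So the split is made on a tag, which preserves the product form. The final clusters are therefore the individual copies.

In one copy, all terms have support at least $k$. VERPART puts the tags and all $a_i$ in the first chunk. For each $i$, it accepts the first of $b_i,b_i'$ and rejects the second, because this pair has support one. The rejected terms form a second chunk. Condition (1) holds and all term chunks are empty, so no further change is made.

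Thus, in each copy, one of $\{a_1,b_1\}$ and $\{a_1,b_1'\}$ is preserved and the other is cut. The cut pair has support $u$ and shuffled support $2u(u+1)/\sigma\le3u/5$. Summing over the $p^{L-2}$ copies, one of the two pairs has deficit at least $up^{L-2}/5\ge n/(13p)$. □

For $p=2$ and $L=3$, the original algorithm loses at least $n/26$. With clusters of the same size, ROUNDS loses $O(k^{1/m}n^{1-1/m})$ for $m\in\{2,3\}$. More generally, for $c=\sigma$, the bound of Proposition 1 lacks the factor $(k/c)^{1/m}$ that Theorem 1 provides.

## 8. RELATED WORK

**Disassociation.** The $k^m$-anonymity model is due to Terrovitis, Mamoulis and Kalnis [17]. Separating values while leaving them unaltered goes back to Anatomy [18]. The closest work to ours is [16], which supplies the model, the privacy conditions and the ways of estimating supports that we analyze. Loukides et al. [11] adapt disassociation to health records with utility constraints. Bewong et al. [5] and Awad et al. [3] propose clusterings aimed at better utility.

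Another line of work examines the privacy guarantee itself, through the cover problem [2, 4] and semantic attacks [1]. Our algorithm inherits the guarantee of [16] and does not address those attacks. Kifer [9] shows that an observer can learn correlations across the groups of a bucketized release. Such inference uses assumptions beyond the set of reconstructions, and it lies outside our lower bounds.

**Provable utility.** Motwani and Nabar [12] approximate the number of edits needed to make set-valued data $k$-anonymous. Boedihardjo, Strohmer and Vershynin [6] bound the covariance lost when records are replaced by group means. Jain, Sah and Sawhney [8] obtain the optimal rate for that problem: $1/\sqrt{\log t}$ in Frobenius norm, for $t$ groups of vectors in the unit ball. Our shuffled deficit for a cut pair is a within-cluster covariance of the same kind. The settings differ because chunks can retain correlations inside a cluster, and because we bound the error of every itemset.

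**Differential privacy.** A record contains fewer than $2^L$ itemsets. Adding Laplace noise to the nonzero supports and discarding the small ones, as Korolova et al. [10] do for queries, gives $(\varepsilon,\delta)$-differential privacy. For fixed $L$ and $\varepsilon$, the maximum error is $O(\log(n/\delta))$ with high probability. This releases noisy counts and no authentic subrecords. Still, Theorem 2 shows that for fixed $L\ge8m^2$ and $\delta$ polynomially small in $n$, its worst-case error is asymptotically smaller than that of any disassociation. The experiments of [16], which use a different differentially private method, ranked the two approaches the other way.

**Techniques.** Peeling is the deletion process that defines the cores of a graph [15]. Reed–Solomon codes [14] and lossless expanders [7] are standard tools, and the expansion of random bipartite graphs goes back to Pinsker [13]. The new ingredients are the rounds of Section 4, with their grouping of heavy terms, and the chains of letters and bigrams that turn the anonymity of chunks into a loss in reconstructions.

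## 9. CONCLUSIONS

Disassociation is designed to hide combinations of support below $k$, but it can be forced to distort supports that are polynomial in $n$. For fixed $m$, fixed $L\ge8m^2$ and large $n/k$, the optimal worst-case loss is $\Theta(k^{1/m}n^{1-1/m})$. A linear-time algorithm attains it without shared chunks. Limiting the cluster size raises the loss, and for $L\ge128m^2$ our algorithm follows this trade-off up to a factor $O(L)$ and an $m$-dependent constant in the exponent $1/L$. The exact value of that exponent, the factor $L$ in the upper bound, and the optimal shuffled loss for short records remain open.
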